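\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\s}{\mathcal{S}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{Sharp Convergence Thresholds for Recurrent Value Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Recurrent Value Functions reduce noise by smoothing value estimates along the trajectory with a state-dependent emphasis $\beta$. Their existing convergence guarantee is tabular, needs positive rewards in a narrow range, and only allows a smoothing $1-\beta$ of order $1-\gamma$. In this paper, we determine how much smoothing is safe, for arbitrary rewards. First, we show that Recurrent TD(0) converges for all ergodic chains, linear features and emphasis functions with values in $[a,b]$ if and only if $(1-\gamma)/\gamma\ge (b-a)^2/(4ab(a+b))$. We then show that the tabular case follows a different law: for $b=1$ and $\gamma\to1$, the largest safe smoothing is asymptotically $(4(1-\gamma))^{1/3}$. Both the exponent and the constant are sharp. Finally, we give guarantees for an emphasis that is learned.
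\end{abstract}

\section{Introduction}
Value estimates in Reinforcement Learning are often noisy, and averaging them over time is a natural remedy. Thodoroff, Anand, Caccia, Precup and Pineau \cite{rvf} developed this idea into Recurrent Value Functions (RVFs). An RVF gives weight $\beta(s)$ to the value of the current state $s$ and weight $1-\beta(s)$ to its own previous output. It is trained by Recurrent Temporal Difference learning, RTD(0).

Smoothing changes the stability of learning. RTD(0) predicts with the smoothed value but bootstraps from the unsmoothed one, so the usual on-policy argument \cite{tvr} does not apply. Theorem~1 of \cite{rvf} treats the mismatch as a perturbation in the maximum norm. It assumes a table of values, a fixed emphasis, positive rewards with $R_{\min}/R_{\max}>\gamma$, and an initialization in a prescribed box. It also discards updates of small weight. Outside a degenerate case, its hypotheses force $1-\beta(s)<(1-\gamma)/2$ at every state that is updated (Appendix~\ref{app:C}). At $\gamma=0.99$, the past may thus receive at most half a percent of the weight.

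The maximum norm charges for the mismatch at every step, although most of it cancels along a trajectory. We exploit this cancellation. The remaining obstacle to convergence is the \emph{variation} of the emphasis between states.

This work makes three contributions, all for RTD(0) with no update discarded. We find the exact range of discount factors in which it always converges with linear features. We find the order of the tabular threshold, and its exact constant when the emphasis is close to one. We also prove that, strictly inside the linear range, the iterates stay bounded however the emphasis is learned, and that they converge whenever the emphasis does.

\section{Technical Background}
A fixed policy induces a Markov chain $(s_t)$ on a finite set $\s$, with transition matrix $P$ and reward $r:\s\to\R$. The discount factor is $\gamma\in(0,1)$. Values are approximated by $V_\theta(s)=\phi(s)^\top\theta$, and we write $\phi_t=\phi(s_t)$. In the \emph{tabular} setting, $\phi(s)$ is the indicator vector of $s$.

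Given emphases $\beta_t\in(0,1]$, RTD(0) starts from $e_0=\phi_0$ and any $\theta_0$, and performs
\begin{equation}\label{rtd}
\begin{split}
e_t&=\beta_t\phi_t+(1-\beta_t)e_{t-1},\\
\theta_{t+1}&=\theta_t+\alpha_t\big(r(s_t)+\gamma\phi_{t+1}^\top\theta_t-V^\beta_t\big)e_t .
\end{split}
\end{equation}
The RVF can be computed with the current parameters, $V_t^\beta=e_t^\top\theta_t$. It can also be stored online, $V^\beta_t=\beta_t\phi_t^\top\theta_t+(1-\beta_t)V^\beta_{t-1}$ with $V_0^\beta=\phi_0^\top\theta_0$. All our results hold for both versions. Except in Theorem~\ref{thm:learned}, $\beta_t=\beta(s_t)$ for a fixed function $\beta$.

\section{Stability of Recurrent Value Functions}
Let the emphasis take values in $[a,b]$, where $0<a\le b\le1$. Our results compare two numbers:
\begin{equation}
\nu=\frac{1-\gamma}{\gamma},\qquad \kappa=\frac{(b-a)^2}{4ab(a+b)} .
\end{equation}
The first measures the damping provided by the discount, and the second the variation of the emphasis. Table~\ref{tab} shows what the results give when the emphasis is only bounded from below.

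\begin{table}[h]
\centering
\caption{Largest smoothing $1-a$ with guaranteed convergence, for $b=1$ and $\gamma\to1$}
\label{tab}
\medskip
\begin{tabular}{llll}
\toprule
Result & Features & Rewards & Smoothing\\
\midrule
Theorem 1 of \cite{rvf} & tabular & $R_{\min}/R_{\max}>\gamma$ & $<(1-\gamma)/2$\\
Theorem \ref{thm:linear} & linear & arbitrary & $\sim(8(1-\gamma))^{1/2}$, sharp\\
Theorem \ref{thm:tabular} & tabular & arbitrary & $\sim(4(1-\gamma))^{1/3}$, sharp\\
\bottomrule
\end{tabular}
\end{table}

\subsection*{Asymptotic convergence}
We make two standard assumptions throughout. The first ensures that every state is visited and that the values determine the parameters.
\begin{assumption}\label{as:chain}
The chain is irreducible and aperiodic, and the vectors $\phi(s)$ span the parameter space.
\end{assumption}
The second concerns the learning rates.
\begin{assumption}\label{as:step}
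The $\alpha_t>0$ are deterministic and nonincreasing, with $\sum_t\alpha_t=\infty$ and $\sum_t\alpha_t^2<\infty$.
\end{assumption}

Expectations refer to the stationary chain indexed by $t\in\mathbb Z$, with the trace $e_t$ run from the infinite past. The expected update is $g-A\theta$, where
\begin{equation}
A=\E\big[e_t(e_t-\gamma\phi_{t+1})^\top\big],\qquad g=\E[r(s_t)e_t].
\end{equation}
An \emph{instance} consists of a chain and features satisfying Assumption~\ref{as:chain}, and an emphasis $\beta:\s\to[a,b]$. We call it \emph{convergent} if $A$ is invertible and $\theta_t\to A^{-1}g$ almost surely for every reward function. We call it \emph{divergent} if $\sup_t\norm{\theta_t}=\infty$ almost surely for every reward function outside a hyperplane. Both properties must hold for every initialization and all learning rates satisfying Assumption~\ref{as:step}. In particular, restricting rewards to a short interval does not repair a divergent instance.

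\begin{theorem}[Linear features]\label{thm:linear}
If $\nu\ge\kappa$, that is, if
\[
\gamma\le\frac{4ab(a+b)}{4ab(a+b)+(b-a)^2},
\]
then every instance is convergent. Otherwise there is a divergent instance with a single feature.
\end{theorem}
A constant emphasis is therefore safe for every $\gamma$, however small that emphasis is. For an emphasis close to one, a table tolerates more variation than general features do.

\begin{theorem}[Tabular setting]\label{thm:tabular}
The following statements hold.
\begin{itemize}
\item[(i)] If $\nu\ge6(1-a)\kappa$, then every tabular instance is convergent.
\item[(ii)] If $\gamma\ge3/4$ and $\nu\le\frac1{40}(1-a)\kappa$, then some tabular instance is divergent.
\item[(iii)] For each $\delta\in(0,2)$ there is $a_0<1$ such that, whenever $a_0\le a\le b\le1$, the constants $6$ and $\frac1{40}$ can be replaced by $2+\delta$ and $2-\delta$.
\end{itemize}
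\end{theorem}
For $b=1$ and $a\to1$ we have $\kappa\sim(1-a)^2/8$, which gives the last two rows of Table~\ref{tab}. Part (ii) also shows that no interval with $a<b$ is safe for all discount factors, even with a table.

The next result allows any rule for learning the emphasis, on any time scale.
\begin{theorem}[Learned emphasis]\label{thm:learned}
Let $(\beta_t)$ be an arbitrary random sequence in $[a,b]$.
\begin{itemize}
\item[(i)] If $\nu>\kappa$, then $\sup_t\norm{\theta_t}<\infty$ almost surely.
\item[(ii)] Suppose that a convergence condition of Theorem~\ref{thm:linear} or \ref{thm:tabular} holds. On almost every path for which $\beta_t-\beta(s_t)\to0$ for some function $\beta$, possibly depending on the path, $\theta_t$ converges to the point $A^{-1}g$ associated with $\beta$.
\end{itemize}
\end{theorem}

We describe the main ideas here and give complete proofs in Appendix~\ref{app}. The first step reduces the question to the matrix $A$.
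\begin{lemma}\label{lem:sa}
If all eigenvalues of $A$ have positive real part, the instance is convergent. If $A$ is singular, the instance is divergent.
\end{lemma}

From now on we use the notation
\begin{equation}
\epsilon=1-a,\qquad p=\frac1b,\qquad q=\frac1a,\qquad \bar u=\frac{p+q}2,\qquad \eta=\frac{b-a}{b+a},\qquad \sigma=\frac{\epsilon}{\gamma(1+\epsilon)} .
\end{equation}
Thus $p=(1-\eta)\bar u$, $q=(1+\eta)\bar u$ and $\kappa=\eta^2\bar u/2$. Fix $\theta$, and put $x_t=\phi_t^\top\theta$, $y_t=e_t^\top\theta$ and $u_t=1/\beta_t$. Inverting the smoothing gives $x_{t+1}=y_t+u_{t+1}(y_{t+1}-y_t)$. Completing a square then yields
\begin{equation}\label{key}
\frac{y_t(y_t-\gamma x_{t+1})}{\gamma}
=\Big(\nu-\frac{(u_{t+1}-\bar u)^2}{2\bar u}\Big)y_t^2
+\frac{\bar u}2\Big(y_{t+1}-\frac{u_{t+1}}{\bar u}y_t\Big)^2
+\frac{\bar u}2\big(y_t^2-y_{t+1}^2\big).
\end{equation}
The left side has mean $\theta^\top A\theta/\gamma$. On the right, the last term has mean zero and the first coefficient is at least $\nu-\kappa$. This gives convergence when $\nu>\kappa$. A cycle along which the square vanishes shows that $\kappa$ cannot be lowered.

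In the tabular setting we can use the $\ell^k$ norm in place of the Euclidean norm. This divides the cost of a varying emphasis by about $k-1$. Smoothing itself limits the usable exponent to about $1/(2\epsilon)$, which leads to the threshold $2\epsilon\kappa$. The matching counterexample is a random walk on two ladders carrying values of opposite signs.

\section{Related work}
The closest result is Theorem~1 of \cite{rvf}, and we know of no later improvement of it for the update \eqref{rtd}. Natural Value Approximators \cite{nva} are an earlier method that mixes past and present estimates through a learned gate. Preferential TD \cite{ptd} converges with linear features and a state-dependent preference, but it uses the ordinary TD error and does not smooth the prediction. Its authors note that the theory of trajectory-dependent values is poorly understood. Chelu et al.\ \cite{chelu} discuss how state-dependent weights can destabilize on-policy TD with function approximation. The divergence in Theorem~\ref{thm:tabular} needs no approximation.

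Memory traces \cite{traces} use moving averages of observations as features, and Kara \cite{kara} extends the analysis of linear TD \cite{tvr} to non-Markov processes. In these works the prediction and the target use the same feature map, which is not the case in RTD(0). Antrobius and Zhang \cite{clocks} find tabular divergence for a different algorithm, average-reward differential TD.

Several of our tools are classical. The last term of \eqref{key} is the change of a storage function in the sense of Willems \cite{willems}. The idea that an operator without a maximum principle can be dissipative in $L^k$ for a bounded range of $k$ is known for differential operators \cite{cm}. Lemma~\ref{lem:sa} follows the Poisson equation and perturbed state methods of stochastic approximation \cite{bmp,ky}.

\section{Examples}
\subsection{Admissible ranges}
At $\gamma=0.99$, Theorem~\ref{thm:linear} covers every emphasis with values in $[0.77,1]$, whereas \cite{rvf} needs values above $0.995$. It also covers heavy smoothing, such as the range $[0.1,0.109]$. At $\gamma=0.9999$, linear features can diverge with an emphasis in $[0.97,1]$, while Lemma~\ref{lem:lk} in the appendix shows that a table is safe on $[0.94,1]$.

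\subsection{A two-state chain}
Tabular divergence occurs at every discount factor. Take two states, each of which repeats with probability $3/4$, and let $\beta(1)=a$ and $\beta(2)=1$. The first coordinate of $e_t$ is $Y=1-(1-a)^n$, where $n$ is the length of the current run in state 1, and $n=0$ in state 2. Hence $\E Y\ge a/2$ and $\E Y^2\le a^2\E n^2=14a^2$. Evaluating the bilinear form of $A$ on the vectors $(1,1)$ and $(1,0)$ gives
\[
\det A=\det\begin{pmatrix}1-\gamma&\E Y-\gamma/2\\(1-\gamma)\E Y&\E Y^2-\frac34\gamma\E Y\end{pmatrix}
=(1-\gamma)\Big(\operatorname{Var}Y-\frac\gamma4\E Y\Big).
\]
If $a<\gamma/112$, then $A$ has a negative eigenvalue and the expected update is exponentially unstable. The determinant is positive at $\beta(1)=1$, so some $\beta(1)\in(a,1)$ makes $A$ singular and the instance divergent.

For $b=1$, this determines the order of the tabular threshold for \emph{every} $\gamma\in(0,1)$. All tabular instances are convergent if $\nu\ge\frac32(1-a)^3/a$, and one is divergent if $\nu\le\frac1{448}(1-a)^3/a$. Indeed, $\epsilon^3/(8a)\le\epsilon\kappa\le\epsilon^3/(4a)$, so Theorem~\ref{thm:tabular} gives everything except divergence for $\gamma<3/4$. In that case $\nu>1/(4\gamma)$, which forces $a<\gamma/112$.

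\section{Discussions and Future Work}
\paragraph{Parametrizing the emphasis:} A sigmoid output allows any emphasis in $(0,1)$, and no discount factor is safe on that whole range. Rescaling the output to an interval with $\kappa<\nu$ keeps the iterates bounded. We do not prove that the gradient rule for $\beta$ in \cite{rvf} converges.

\paragraph{The tabular constant:} The constant is exact only as $a\to1$. Its value for fixed $a$ remains open, as does the order of the threshold when both $b<1$ and $\gamma<3/4$.

\paragraph{Other targets:} We treat the one-step target, as does the theorem of \cite{rvf}. An exact threshold for $\lambda$-returns would be useful, since the experiments in \cite{rvf} rely on them.

\paragraph{Conclusion:} Guaranteed convergence of RTD(0) depends on the discount factor and the range of the emphasis, and needs no condition on the rewards. We have given the exact condition for linear features and a sharp cube-root law for tables.

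\begin{thebibliography}{99}
\bibitem{ptd} N.~Anand and D.~Precup. Preferential temporal difference learning. In \emph{International Conference on Machine Learning}, 2021.
\bibitem{clocks} D.~Antrobius and S.~Zhang. On the divergence of differential temporal difference learning without local clocks. arXiv:2605.06874, 2026.
\bibitem{bmp} A.~Benveniste, M.~M\'etivier, and P.~Priouret. \emph{Adaptive Algorithms and Stochastic Approximations}. Springer, 1990.
\bibitem{chelu} V.~Chelu, D.~Borsa, D.~Precup, and H.~van Hasselt. Selective credit assignment. arXiv:2202.09699, 2022.
\bibitem{cm} A.~Cialdea and V.~Maz'ya. Criterion for the $L^p$-dissipativity of second order differential operators with complex coefficients. \emph{Journal de Math\'ematiques Pures et Appliqu\'ees}, 84, 2005.
\bibitem{traces} O.~Eberhard, M.~Muehlebach, and C.~Vernade. Partially observable reinforcement learning with memory traces. arXiv:2503.15200, 2025.
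\bibitem{kara} A.~D. Kara. Reinforcement learning with function approximation for non-Markov processes. arXiv:2601.00151, 2026.
\bibitem{pm} W.~Kulpa. The Poincar\'e--Miranda theorem. \emph{American Mathematical Monthly}, 104(6):545--550, 1997.
\bibitem{ky} H.~J. Kushner and G.~G. Yin. \emph{Stochastic Approximation and Recursive Algorithms and Applications}. Springer, 2003.
\bibitem{rvf} P.~Thodoroff, N.~Anand, L.~Caccia, D.~Precup, and J.~Pineau. Recurrent value functions. arXiv:1905.09562, 2019.
\bibitem{tvr} J.~N. Tsitsiklis and B.~Van Roy. An analysis of temporal-difference learning with function approximation. \emph{IEEE Transactions on Automatic Control}, 42(5):674--690, 1997.
\bibitem{willems} J.~C. Willems. Dissipative dynamical systems, part I: General theory. \emph{Archive for Rational Mechanics and Analysis}, 45:321--351, 1972.
\bibitem{nva} Z.~Xu, J.~Modayil, H.~van Hasselt, A.~Barreto, D.~Silver, and T.~Schaul. Natural value approximators: Learning when to trust past estimates. In \emph{Advances in Neural Information Processing Systems}, 2017.
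\end{thebibliography}

\appendix
\section{Appendix}\label{app}

\subsection{Derivation of the forward view}\label{app:forward}
For $v:\s\to\R$, let $y_t=\beta_tv(s_t)+(1-\beta_t)y_{t-1}$ be its stationary smoothing. Define
\[
m(s)=\E[y_t\mid s_t=s],\qquad m^-(s)=\E[m(s_{t-1})\mid s_t=s].
\]
The Markov property gives
\begin{equation}\label{mv}
m(s)=\beta(s)v(s)+(1-\beta(s))m^-(s).
\end{equation}
Since $1-\beta\le\epsilon<1$, this equation determines $m$ from $v$ and $v$ from $m$. So $v\mapsto m$ is a linear bijection. Let $\Pi_{t,n}=\prod_{i=1}^n(1-\beta_{t+i})$, and set
\[
K(s)=\E\Big[\sum_{n\ge0}\Pi_{t,n}^2\Bigm| s_t=s\Big],\qquad w(s)=\frac{(1-\beta(s))^2K(s)}{\gamma}.
\]
We have $K\le1/(1-\epsilon^2)$ and $q-1=\epsilon/a$, so $0\le w\le(q-1)\sigma$.

\begin{lemma}\label{lem:kernel}
In the tabular setting, $Av=0$ if the following residual vanishes at every state:
\[
R(s)=\sum_{s'}P(s,s')\Big[v(s')-m(s)+w(s')\big(m^-(s')-m(s)\big)\Big]-\nu m(s).
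\]
\end{lemma}
\begin{proof}
Let $\delta_t=\gamma v(s_{t+1})-y_t$, $F_t=\sum_{n\ge0}\Pi_{t,n}\delta_{t+n}$ and $G(s)=\E[F_t\mid s_t=s]$. Expanding the trace and using stationarity gives
\[
(Av)(s)=-\E[e_t(s)\delta_t]=-\Pr(s_t=s)\beta(s)G(s).
\]
The difference $y_{t+n}-\Pi_{t,n}y_t$ depends only on the states after time $t$. Therefore
\[
\E[F_t\mid s_t,s_{t-1},\dots]=G(s_t)-K(s_t)\big(y_t-m(s_t)\big).
\]
By \eqref{mv}, $\E[y_{t+1}\mid s_t=s,s_{t+1}=s']-m(s')=(1-\beta(s'))(m(s)-m^-(s'))$. Conditioning the identity $F_t=\delta_t+(1-\beta_{t+1})F_{t+1}$ on $s_t=s$ thus gives
\[
G(s)=\gamma R(s)+\sum_{s'}P(s,s')(1-\beta(s'))G(s').
\]
If $R=0$, then $\norm G_\infty\le\epsilon\norm G_\infty$, so $G=0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:linear}}
\paragraph{The case $\nu>\kappa$.} Let $\theta\ne0$. Then $\E x_t^2>0$. Since $x_{t+1}=y_t+u_{t+1}(y_{t+1}-y_t)$, also $\E y_t^2>0$. Taking expectations in \eqref{key} gives $\theta^\top A\theta\ge\gamma(\nu-\kappa)\E y_t^2>0$. All eigenvalues of $A$ therefore have positive real part, and Lemma~\ref{lem:sa} applies.

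\paragraph{The case $\nu=\kappa$.} Here $0<\eta<1$, and \eqref{key} gives $\theta^\top A\theta\ge0$. Suppose that equality holds for some $\theta\neq0$. The first two terms on the right of \eqref{key} are nonnegative, have mean zero, and are continuous functions of the path in the product topology. They therefore vanish on every two-sided path whose transitions have positive probability.

Choose $s$ with $\phi(s)^\top\theta\ne0$. Take any closed walk through $s$, of length $n$, and repeat it periodically. On this path $y$ is $n$-periodic and not identically zero, and $y_{t+1}=(u_{t+1}/\bar u)y_t$. So $y$ never vanishes, and the first term forces $u_t/\bar u=1\pm\eta$ for all $t$. It follows that $(1+\eta)^i(1-\eta)^{n-i}=1$ for some integer $i$. Equivalently, $nf$ is an integer, where
\[
f=\frac{-\log(1-\eta)}{\log(1+\eta)-\log(1-\eta)}\in(0,1).
\]
By aperiodicity the possible lengths $n$ have greatest common divisor one. Then $f$ is an integer, a contradiction. Hence again $\theta^\top A\theta>0$ for all $\theta\ne0$.

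\paragraph{The case $\nu<\kappa$.} Start from $y_0=1$. Set $u_{i+1}=q$ if $y_i\le1$ and $u_{i+1}=p$ otherwise, and let $y_{i+1}=(u_{i+1}/\bar u)y_i$. This sequence stays in $[1-\eta,1+\eta]$. Keep the terms with $i<n$, put $u_0=q$, and read indices modulo $n$. On the deterministic cycle $i\to i+1$, choose
\[
\beta(i)=1/u_i,\qquad \phi(i)=y_{i-1}+u_i(y_i-y_{i-1}).
\]
The stationary trace at state $i$ is $y_i$. At all transitions except the one closing the cycle, the square in \eqref{key} vanishes and the first coefficient equals $\nu-\kappa$. Summing around the cycle gives
\[
nA=\gamma(\nu-\kappa)\sum_{i<n}y_i^2+O(1),
\]
which is negative for large $n$.

Now give each state the same small holding probability. The chain becomes aperiodic and its stationary law stays uniform. The trace series converges uniformly, so $A$ is continuous in the holding probability and stays negative. A constant feature $c$ gives $A=(1-\gamma)c^2$, so $\phi$ is not constant. The segment from $\phi$ to the constant feature $1$ therefore contains a nonzero feature with $A=0$. By Lemma~\ref{lem:sa}, that instance is divergent. \qed

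\subsection{Proof of Theorem \ref{thm:tabular}: convergence}
\begin{lemma}\label{lem:lk}
Suppose that $1/2\le a<1$, $6\sigma\le1-\eta$ and
\[
\nu>\kappa':=\frac{\sigma\eta^2}{(1-\eta-2\sigma)^2}.
\]
Then every tabular instance is convergent.
\end{lemma}
\begin{proof}
Let $k=(1-\eta)/(2\sigma)\ge3$, $\psi(x)=|x|^{k-2}x$ and $J(x,z)=(\psi(z)-\psi(x))(z-x)\ge0$.

\emph{Step 1: a scalar inequality.} We claim that for all $x,z\in\R$ and $\mu\in[1-\eta,1+\eta]$,
\begin{equation}\label{scalar}
\psi(x)(z-x)+\sigma J(x,z)-\frac\mu k\big(|z|^k-|x|^k\big)\le\kappa'|x|^k .
\end{equation}
Since $\eta\le1/3$, we have $2\sigma\le\mu/k\le1/2$. This settles $x=0$. By homogeneity and symmetry we may otherwise take $x=1$. Call the left side $f(z)$.

For $z\le0$, we have $J(1,z)=(|z|^{k-1}+1)(|z|+1)\le2(|z|^k+1)$. Hence
\[
f(z)\le-1+2\sigma+\mu/k+(2\sigma-\mu/k)|z|^k\le0 .
\]
For $z>0$, we have $f(1)=0$, $f'(1)=1-\mu$ and
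\[
-f''(z)=(k-1)z^{k-3}\big[(\mu-\sigma k)z+\sigma(k-2)\big].
\]
This is at least $(k-1)(\mu-2\sigma)$ for $z\ge1$, and at least $(k-1)(\mu-2\sigma)z^{k-2}$ for $z\le1$. Integrating the second bound gives
\[
f'(z)\ge1-2\sigma-(\mu-2\sigma)z^{k-1}\qquad(0<z\le1).
\]
Let $z_0$ be the zero of the right side in $(0,1]$, or $z_0=1$ if there is none. Then $f$ increases on $(0,z_0]$, and $-f''\ge(k-1)(1-2\sigma)$ on $(z_0,1)$. Thus $-f''\ge(k-1)(1-\eta-2\sigma)$ on all of $(z_0,\infty)$. Taylor's formula at $1$ gives
\[
\sup_{z>0}f(z)\le\frac{\eta^2}{2(k-1)(1-\eta-2\sigma)}=\kappa'.
\]

\emph{Step 2: averaging over the trace.} Fix $v\ne0$. The tabular trace $e_t$ is a probability vector. Given the trajectory, draw a state $I$ from $e_t$, and set $X=v(I)$ and $Z=v(s_{t+1})$. Applying functions to $v$ coordinatewise, define
\[
Q_t=e_t^\top|v|^k-(e_t^\top\psi(v))(e_t^\top v)=\frac12\sum_{i,j}e_t(i)e_t(j)J(v(i),v(j))\ge0 .
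\]
The recursion for the trace gives
\[
Q_{t+1}=(1-\beta_{t+1})^2Q_t+\beta_{t+1}(1-\beta_{t+1})\sum_ie_t(i)J(v(i),Z).
\]
Since $a\ge1/2$, we have $\beta(1-\beta)\le a\epsilon$. Stationarity then yields
\[
\E Q_t\le\frac{a\epsilon}{1-\epsilon^2}\E J(X,Z)=\gamma\sigma\,\E J(X,Z).
\]
Stationarity of $e_t^\top|v|^k$ also yields $\E[\beta_{t+1}(|Z|^k-|X|^k)]=0$. Applying \eqref{scalar} with $\mu=2\beta_{t+1}/(a+b)$, we obtain
\begin{align*}
\psi(v)^\top Av&=\E|X|^k-\E Q_t-\gamma\E[\psi(X)Z]\\
&\ge\gamma\,\E\big[\nu|X|^k-\psi(X)(Z-X)-\sigma J(X,Z)\big]\\
&\ge\gamma(\nu-\kappa')\E|X|^k .
\end{align*}
Moreover $\E|X|^k\ge a\min_s\Pr(s_t=s)\norm v_k^k$. So $\norm v_k^k$ decays exponentially along every solution of $\dot v=-Av$. All eigenvalues of $A$ have positive real part, and Lemma~\ref{lem:sa} applies.
\end{proof}

We now prove (i). By Theorem~\ref{thm:linear}, we may assume $6\epsilon\kappa\le\nu<\kappa$. Then $0<\epsilon<1/6$, $\eta<1/11$ and $\bar u<6/5$, so $\kappa<1/200$ and $1/\gamma<1.005$. It follows that $\sigma<0.144$, $6\sigma<1-\eta$ and $1-\eta-2\sigma>0.62$. Since $\eta^2\le2\kappa$,
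\begin{equation}\label{ratio}
\kappa'\le\frac{2\epsilon\kappa}{\gamma(1-\eta-2\sigma)^2}<6\epsilon\kappa\le\nu ,
\end{equation}
and Lemma~\ref{lem:lk} applies.

For the convergence half of (iii), we may again assume $\nu<\kappa$. As $a\to1$, we then have $\gamma\to1$ and $\eta,\sigma\to0$, uniformly in $b$. The first inequality in \eqref{ratio} gives $\kappa'<(2+\delta)\epsilon\kappa$ for $a$ close enough to one. \qed

\subsection{Proof of Theorem \ref{thm:tabular}: divergence}
Assume $\gamma\ge3/4$ and $\nu\le\kappa/40$. These conditions hold in (ii). They also hold in (iii) for $a$ close to one. They imply $a<b$, $\nu\le1/3$ and $\sigma\le2/3$. We construct a tabular instance with singular $A$.

\paragraph{Parameters.} Let $\rho=\bar u/q\in(1/2,1)$ and $\xi=\rho/(1+\rho)<1/2$. Then
\[
\xi q-(1-\xi)p=\frac{q(1-\rho)}{1+\rho},\qquad\kappa=\frac{q(1-\rho)^2}{2\rho}.
\]
By the intermediate value theorem, there is $h\in(0,1)$ such that, with $\zeta=1-h$,
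\begin{equation}\label{h}
\xi qh/\zeta-(1-\xi)ph=\nu .
\end{equation}
Put $\tau=2\nu/(q+2\nu)$ and $\lambda=h/(1-\rho)$. Equation \eqref{h} implies
\begin{equation}\label{hb}
\nu\le\frac{qh}{2\zeta},\qquad \frac h\zeta\le\frac{\nu(1+\rho)}{q(1-\rho)} .
\end{equation}
Together with $\tau\le2\nu/q$, this gives
\begin{equation}\label{small}
\lambda\le\frac{3\nu}{2\kappa}\le\frac1{25},\qquad \tau+\frac h\zeta\le(1-\rho)\,\frac{3-\rho}{2\rho}\,\frac\nu\kappa .
\end{equation}
Finally, let $L=\lceil1/((1-\rho)\sqrt\lambda)\rceil\ge10$. Then
\begin{equation}\label{L}
\rho^L\le e^{-1/\sqrt\lambda},\qquad \zeta^L\ge1-hL\ge1-\sqrt\lambda-\lambda>3/4 .
\end{equation}

\paragraph{The chain.} Consider a walk on two ladders, labelled $+$ and $-$, each with levels $-1,0,\dots,L$. Its moves depend on two parameters $\xi_0,\chi\in(0,1)$:
\begin{itemize}
\item From level $-1$, it stays or moves to $0$, each with probability $1/2$.
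\item From level $0$, it moves to $-1$ with probability $\xi_0$, and otherwise to $1$.
\item From a level $1\le\ell<L$, it moves to $\ell-1$ with probability $\xi$, and otherwise to $\ell+1$.
\item From level $L$, it moves to level $-1$ of the \emph{other} ladder with probability $\chi$, and otherwise to $L-1$.
\end{itemize}
The state of our chain is the last move of the walk, with one exception. The two moves that enter level $-1$ of ladder $\pm$, from level $0$ and from the other ladder, are recorded as a single state $\star_\pm$. The state determines the position of the walk, so this is a Markov chain. It is irreducible and has a self-loop. We give emphasis $b$ to the moves $\ell\to\ell+1$ with $0\le\ell<L$, and emphasis $a$ to all other states.

At a state whose position is level $\ell$ of ladder $\pm$, prescribe $m=\pm\zeta^\ell$ if $\ell\ge0$, and $m=\pm(1-\tau)$ if $\ell=-1$. Let $v\ne0$ be the corresponding function in \eqref{mv}. We will choose $\xi_0$ and $\chi$ so that the residual of Lemma~\ref{lem:kernel} vanishes. By symmetry, it suffices to consider ladder $+$.

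\paragraph{The residuals.} If $s'\ne\star_\pm$, all predecessors $s$ of $s'$ have the same position. Then $m^-(s')=m(s)$, and the bracket in Lemma~\ref{lem:kernel} equals $(m(s')-m(s))/\beta(s')$. So the residual at level $-1$ is $q\tau/2-\nu(1-\tau)=0$. At levels $1\le\ell<L$ it vanishes by \eqref{h}.

Let $\varphi$ be the probability that the walk started at level $0$ changes ladder before reaching level $-1$ of its own ladder. Each stay on ladder $+$ begins at $\star_+$ and visits this state a geometric number of times, with mean $1/\varphi$. A fraction $\varphi$ of the visits to $\star_+$ thus comes from the other ladder. With $j=\varphi(1+\zeta^L)$, we get
\[
m^-(\star_+)=1-j,\qquad v(\star_+)=1+(q-1)j-q\tau .
\]
Write $w=w(\star_+)=w(\star_-)$. The residuals at levels $0$ and $L$ are
\begin{align*}
R_0&=\xi_0\big[(q-1-w)j-q\tau\big]-(1-\xi_0)ph-\nu,\\
R_L&=(1-\chi)qh\zeta^{L-1}-\nu\zeta^L-\chi H,
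\end{align*}
where $H=1+\zeta^L-q\tau+(q-1)j+w(1+\zeta^L-j)$. Since $0\le j\le1+\zeta^L$, $0\le w\le q-1$ and $q\tau\le2\nu<1$, we have $0<H\le2q$.

\paragraph{Selecting $\xi_0$ and $\chi$.} These formulas define continuous functions of $(\xi_0,\chi)$ on the closed rectangle $[0,\xi]\times[h/20,1]$. Indeed, $\varphi$ is an absorption probability in a finite chain where absorption is certain, and $w$ is a uniformly convergent series of polynomials. The Poincar\'e--Miranda theorem \cite{pm} states that two continuous functions on a rectangle have a common zero if the first has opposite signs on one pair of opposite sides, and the second has opposite signs on the other pair. We check the four sides.

At $\chi=1$, clearly $R_L<0$. At $\chi=h/20$, \eqref{hb} and \eqref{L} give
\[
R_L\ge(1/2-\chi)qh\zeta^{L-1}-qh/10>0 .
\]
At $\xi_0=0$, clearly $R_0<0$. At $\xi_0=\xi$, we use \eqref{h} and $w\le(q-1)\sigma$ to get
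\[
R_0\ge\xi q\big[\epsilon(1-\sigma)j-\tau-h/\zeta\big].
\]
On this side, let $f_\ell$ be the probability of changing ladder before reaching level $-1$, starting from level $\ell$. The gambler's ruin recursion gives $f_\ell=c(1-\rho^{\ell+1})$, and $f_L=(1-\chi)f_{L-1}+\chi$ determines $c$. Hence
\[
\varphi=f_0=\frac{(1-\rho)\chi}{\rho^L(1-\rho)+\chi(1-\rho^L)}\ge\frac{1-\rho}{1+20\rho^L/\lambda}.
\]
By \eqref{L},
\[
j\ge(1-\rho)\Gamma(\lambda),\qquad\Gamma(\lambda)=\frac{2-\sqrt\lambda-\lambda}{1+20\lambda^{-1}e^{-1/\sqrt\lambda}} .
\]
By \eqref{small}, $R_0>0$ on this whole side provided that
\begin{equation}\label{final}
\frac{\nu}{\epsilon\kappa}<(1-\sigma)\,\Gamma(\lambda)\,\frac{2\rho}{3-\rho}.
\end{equation}
Under \eqref{final}, $R_0$ and $R_L$ have a common zero. It lies in the interior of the rectangle, because all four signs are strict. There $Av=0$ by Lemma~\ref{lem:kernel}, and the instance is divergent by Lemma~\ref{lem:sa}.

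\paragraph{The constants.} The function $\Gamma$ decreases on $(0,1/25]$, and $\Gamma(1/25)=1.76/(1+500e^{-5})>2/5$. The right side of \eqref{final} is therefore at least $\frac13\cdot\frac25\cdot\frac25>\frac1{40}$. This proves (ii).

For (iii), suppose $\nu\le(2-\delta)\epsilon\kappa$ and let $a\to1$. Uniformly in $b$ and $\nu$, we have $\sigma\to0$, $\rho\to1$ and $\lambda\le3\epsilon\to0$. The right side of \eqref{final} tends to $2$, so \eqref{final} holds for $a$ close enough to one. \qed

\subsection{The range of the earlier theorem}\label{app:C}
Theorem~1 of \cite{rvf} uses a constant $D\in(\gamma,1]$, rewards with $DR_{\max}\le R_{\min}$, and the bounds $V_{\max}=R_{\max}/(D-\gamma)$ and $V_{\min}=R_{\min}/(2-D-\gamma)$. An update is kept when its weight $\beta_i\prod_{n=i+1}^t(1-\beta_n)$ is at least $C$, where
\[
(1-C)(V_{\max}-V_{\min})\le(1-D)V_{\min}.
\]
If $D=1$, the reward is constant and the admissible set of value functions is a single point. If $D<1$, then $V_{\max}/V_{\min}-1\ge2(1-D)/(D-\gamma)$, so $1-C\le(D-\gamma)/2<(1-\gamma)/2$. An update of state $s$ has weight at most $\beta(s)$, so it is kept only if $1-\beta(s)<(1-\gamma)/2$.

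Theorem~\ref{thm:linear} covers this whole range of emphases. For $a=(1+\gamma)/2$ and $b=1$, we have $\kappa\le(1-\gamma)^2/12<\nu$.

\subsection{Stochastic approximation: proofs of Lemma \ref{lem:sa} and Theorem \ref{thm:learned}}
We argue along a sample path and allow any sequence $\beta_t\in[a,b]$. Let $M_t=1+\max_{i\le t}\norm{\theta_i}$, $A_t=e_t(e_t-\gamma\phi_{t+1})^\top$ and $g_t=r(s_t)e_t$. The traces are bounded and $V_t^\beta=O(M_t)$, so $\theta_{t+1}-\theta_t=O(\alpha_tM_t)$. For the stored RVF, the discrepancy $d_t=V^\beta_t-e_t^\top\theta_t$ satisfies
\[
d_t=(1-\beta_t)\big(d_{t-1}+e_{t-1}^\top(\theta_{t-1}-\theta_t)\big).
\]
Hence $d_t=O(M_t\sum_{i<t}\epsilon^{t-i}\alpha_i)=o(M_t)$. Both versions therefore obey
\[
\theta_{t+1}=\theta_t+\alpha_t\big(g_t-A_t\theta_t+o(M_t)\big).
\]

\paragraph{Removing summable noise.} Suppose that $A_t=\bar A_t+N_t$ and $g_t=\bar g_t+n_t$, where all terms are bounded and the series $\sum\alpha_tN_t$ and $\sum\alpha_tn_t$ converge. Define
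\[
z_t=\theta_t-\Big(\sum_{i\ge t}\alpha_iN_i\Big)\theta_t+\sum_{i\ge t}\alpha_in_i .
\]
The tails tend to zero, so direct substitution gives
\begin{equation}\label{z}
z_t-\theta_t=o(M_t),\qquad z_{t+1}=z_t+\alpha_t\big(\bar g_t-\bar A_tz_t+o(M_t)\big).
\end{equation}

\paragraph{Averaging.} The windows $S_t=(s_{t-n},\dots,s_{t+1})$ form a finite irreducible chain, with kernel $\hat P$. For any function $f$, the Poisson equation $f-\E f=F-\hat PF$ has a solution, and
\[
f(S_t)-\E f=\big[F(S_{t+1})-\hat PF(S_t)\big]+\big[F(S_t)-F(S_{t+1})\big].
\]
The first bracket is a bounded martingale difference and the second telescopes. By martingale convergence and summation by parts, $\sum\alpha_t(f(S_t)-\E f)$ converges almost surely. By linearity and countability, this holds for all $n$ and $f$ on one event of probability one. We work on that event.

Suppose that $\beta_t-\beta(s_t)\to0$. Build the trace from $\beta$ and the last $n$ states only. The resulting versions of $A_t$ and $g_t$ are functions of $S_t$. Take their centered values as $N_t$ and $n_t$. Then $\limsup_t(\norm{\bar A_t-A}+\norm{\bar g_t-g})=O(\epsilon^n)$. For every $\delta>0$, a large enough $n$ thus turns \eqref{z} into
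\begin{equation}\label{zz}
z_{t+1}=z_t+\alpha_t(g-Az_t+\Delta_t),\qquad\norm{\Delta_t}\le\delta M_t\ \text{ for all large }t .
\end{equation}

\paragraph{Convergence.} Suppose that all eigenvalues of $A$ have positive real part, and let $\theta^*=A^{-1}g$. The Lyapunov equation provides a norm and $c>0$ with $\norm{I-\alpha A}\le1-c\alpha$ for small $\alpha>0$. We use this norm. Since $M_t$ is nondecreasing and $\sum\alpha_t=\infty$, iterating \eqref{zz} gives $\norm{z_t-\theta^*}\le o(1)+\delta M_t/c$. As $\delta$ is arbitrary, $\theta_t-\theta^*=o(M_t)$. If $M_t$ were unbounded, this would fail at the times when $\norm{\theta_t}=M_t-1$. So $M_t$ is bounded and $\theta_t\to\theta^*$.

This proves the first part of Lemma~\ref{lem:sa}. It also proves Theorem~\ref{thm:learned}(ii), because the proofs of Theorems~\ref{thm:linear} and \ref{thm:tabular} establish the eigenvalue condition for every $\beta:\s\to[a,b]$.

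\paragraph{Divergence.} Suppose that $l^\top A=0$ with $l\ne0$. The function $v(s)=\phi(s)^\top l$ is nonzero, so the associated $m$ of Appendix~\ref{app:forward} is nonzero. Thus $l^\top g=\E[m(s_t)r(s_t)]\ne0$ for all $r$ outside a hyperplane. If $M_t$ were bounded on the path, \eqref{zz} with small $\delta$ would give $|l^\top z_t|\to\infty$. This contradicts $z_t-\theta_t\to0$, and completes the proof of Lemma~\ref{lem:sa}.

\paragraph{Boundedness under any emphasis.} Let $\nu>\kappa$. Identity \eqref{key} holds for any sequence $\beta_t\in[a,b]$, and $x_{t+1}^2\le2q^2(y_t^2+y_{t+1}^2)$. Write $y_t^2=\frac12(y_t^2+y_{t+1}^2)+\frac12(y_t^2-y_{t+1}^2)$. We obtain constants $c_1,c_2>0$ such that, for every $\theta$,
\[
\theta^\top A_t\theta\ge c_1x_{t+1}^2+c_2(y_t^2-y_{t+1}^2).
\]
The matrix $\Sigma=\E[\phi_t\phi_t^\top]$ is positive definite. Take $n_t=0$ and
\[
N_t=c_1(\phi_{t+1}\phi_{t+1}^\top-\Sigma)+c_2(e_te_t^\top-e_{t+1}e_{t+1}^\top).
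\]
The series $\sum\alpha_tN_t$ converges, by the averaging step and summation by parts. Also $\theta^\top\bar A_t\theta\ge c_1\theta^\top\Sigma\theta$, so $\norm{I-\alpha_t\bar A_t}_2\le1-c\alpha_t$ for some $c>0$ and all large $t$. Iterating \eqref{z} gives $\norm{\theta_t}\le O(1)+o(M_t)$. As before, $M_t$ is bounded. This proves Theorem~\ref{thm:learned}(i). \qed

\end{document}
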